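\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\prn{(}{)}
\DeclarePairedDelimiterX\inner[2]{\langle}{\rangle}{{#1},{#2}}

\title{On the equivalence of nonconvex acceleration and a Hessian-free inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order methods find an $\eps$-stationary point of a function with Lipschitz continuous gradient and Hessian in $O(\eps^{-7/4})$ evaluations. We ask, conversely, how much smoothness such a rate forces. Consider any class of functions with $1$-Lipschitz gradients that contains the quadratic ones and is closed under absolutely convex combinations, affine contractions and direct sums. We determine its deterministic first-order complexity up to absolute constants, in terms of fourth differences alone. In particular, the complexity is $O(\eps^{-7/4})$ if and only if the gradients satisfy a four-point Hessian-free inequality, if and only if the Hessians exist and lie uniformly in the Zygmund class. The other rates from $\eps^{-5/3}$ up to $\eps^{-2}$ have similar characterizations, and no class has a rate strictly between $\eps^{-1}$ and $\eps^{-5/3}$. The main step builds a hard instance out of translates of an arbitrary nonquadratic function.
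\end{abstract}

\section{Introduction}

Carmon et al.~\cite{CDHS17} showed that smoothness which a first-order method never observes can still speed it up. With a Lipschitz continuous gradient alone, finding a point with $\norm{\nabla f(x)}\le\eps$ takes $\Theta(\eps^{-2})$ evaluations \cite{CDHS20}. Up to a logarithm, they lowered this to $\eps^{-7/4}$ for Lipschitz continuous Hessians and to $\eps^{-5/3}$ for Lipschitz continuous third derivatives. Later work removed the first logarithm \cite{LL23}, gave parameter-free methods \cite{MT24,XJC26}, and obtained $O(\eps^{-(4+3\nu)/(2+2\nu)})$ for $\nu$-H\"older Hessians \cite{MT25}.

The analysis of Marumo and Takeda~\cite{MT24} is built on inequalities in which no Hessian appears, so one could hope that it applies to a larger class of functions. Bo\c{t} et al.\ showed that it does not. In finite dimensions, their result reads as follows.

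\begin{theorem}[{\cite[Theorem 1]{BDLLM25}}]\label{thm:jensen}
A continuously differentiable $f\colon\R^d\to\R$ is twice differentiable with $L$-Lipschitz continuous Hessian if and only if
\begin{equation}\label{eq:jensen}
\norm[\Big]{\nabla f\prn[\Big]{\sum_{i}\lambda_ix_i}-\sum_{i}\lambda_i\nabla f(x_i)}\le\frac L2\sum_{i<j}\lambda_i\lambda_j\norm{x_i-x_j}^2
\end{equation}
for all finite convex combinations $\sum_i\lambda_ix_i$.
\end{theorem}

This shows that one particular proof of acceleration needs a Lipschitz continuous Hessian. It leaves open what acceleration itself needs:
\begin{quote}
Suppose that some first-order method, analyzed in any way, has complexity $O(\eps^{-7/4})$ on a class of functions. Must these functions have Hessians? If so, exactly how regular are the Hessians?
\end{quote}
We will see that the Hessians must exist, that they need not be Lipschitz continuous, and that the exact condition is a Hessian-free inequality weaker than \eqref{eq:jensen}.

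The question is only meaningful for classes defined by smoothness, rather than by convexity or by information about the solution. We normalize the Lipschitz constant of the gradient to $1$. A family $\cC$ of functions $f\colon\R^d\to\R$ with $1$-Lipschitz gradients, where $d$ varies, is a \emph{smoothness class} if it contains
\begin{enumerate}[({A}1)]
\item every polynomial of degree at most two with $1$-Lipschitz gradient;
\item $\alpha f+\beta g$, whenever $f,g\in\cC$ have the same domain and $\abs\alpha+\abs\beta\le1$;
\item $x\mapsto f(Ax+b)$, whenever $f\in\cC$ and $A$ is a matrix, not necessarily square, with $\norm A\le1$;
\item $(x,y)\mapsto f(x)+g(y)$, whenever $f,g\in\cC$.
\end{enumerate}
These axioms do not mention second derivatives. They hold for every class obtained by prescribing bounds or moduli of continuity, in the operator norm, for derivatives of order two or more. They also hold for much smaller classes. For example, a single $\phi\colon\R\to\R$ with $1$-Lipschitz derivative gives the smoothness class $\cR_\phi$ of finite sums
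\[
q(x)+\sum_ic_i\,\phi(\inner{a_i}{x}+t_i),\qquad q\text{ quadratic},\quad\norm{a_i}\le1,\quad\pm\nabla^2q+\sum_i\abs{c_i}a_ia_i^\top\preceq I.
\]

A \emph{query} at $x$ returns $f(x)$ and $\nabla f(x)$. The \emph{complexity} $N_\cC(\eps,\Delta)$ is the least $N$ for which some deterministic method has a point with $\norm{\nabla f(x)}\le\eps$ among its first $N$ queries, for every $f\in\cC$ with $f(0)-\inf f\le\Delta$. The method may depend on $\cC$, $\eps$, $\Delta$ and $d$, but $N$ may not depend on $d$. For scalar or vector-valued $g$, we write
\[
\delta_h^2g(x)\coloneqq g(x+h)-2g(x)+g(x-h),\qquad\delta_h^4g\coloneqq\delta_h^2(\delta_h^2g).
\]

\begin{theorem}\label{thm:74}
Let $\cC$ be a smoothness class and let $\Delta>0$. The following are equivalent:
\begin{enumerate}[$(i)$]
\item $N_\cC(\eps,\Delta)=O(\eps^{-7/4})$ as $\eps\to0$.
\item There is $H\ge0$ such that, for all $f\in\cC$ and all $x,h$,
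\begin{equation}\label{eq:four}
\norm{\nabla f(x+3h)-3\nabla f(x+2h)+3\nabla f(x+h)-\nabla f(x)}\le H\norm h^2.
\end{equation}
\item Every $f\in\cC$ is twice continuously differentiable, and there is $H\ge0$ such that the Zygmund condition $\norm{\delta_h^2\nabla^2f(x)}\le H\norm h$ holds for all $f\in\cC$ and all $x,h$.
\end{enumerate}
\end{theorem}

For two points with equal weights, \eqref{eq:jensen} bounds the Jensen gap $\delta_h^2\nabla f$, whereas \eqref{eq:four} only bounds the difference of two neighboring gaps. The latter is strictly weaker. Indeed, the second derivative of $\phi(t)=\sum_{j\ge1}8^{-j}\cos(2^jt)$ satisfies the Zygmund condition \cite{Zy45} and is nowhere differentiable \cite{Ha16}. Thus $\cR_\phi$ has complexity $O(\eps^{-7/4})$, although by Theorem~\ref{thm:jensen} the function $\phi$ violates \eqref{eq:jensen} for every $L$.

Theorem~\ref{thm:74} follows from our main result, a formula for the complexity of every smoothness class. Define
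\[
\mu_f(r)\coloneqq\sup_{x,\ 0<\norm h\le r}\frac{\abs{\delta_h^4f(x)}}{\norm h^2},\qquad
\mu_\cC\coloneqq\sup_{f\in\cC}\mu_f,\qquad
r_\cC(\eps)\coloneqq\sup\{r>0\mid r\mu_\cC(r)\le\eps\}.
\]
The function $\mu_\cC$ is nondecreasing and at most $4$, so $r_\cC(\eps)\in[\eps/4,\infty]$. Throughout the paper, $\lesssim$ and $\asymp$ hide only absolute constants.

\begin{theorem}\label{thm:main}
For every smoothness class $\cC$ and all $0<\eps\le\sqrt\Delta$,
\begin{equation}\label{eq:main}
N_\cC(\eps,\Delta)\asymp\frac{\Delta}{\sqrt{\eps^3\,r_\cC(\eps)}}+\frac{\sqrt\Delta}{\eps}.
\end{equation}
Moreover, one method, which depends on $\eps$ but not on $\cC$ or $\Delta$, attains the upper bound for all smoothness classes.
\end{theorem}

\begin{corollary}\label{cor:rates}
Let $\cC$ be a smoothness class, fix $\Delta>0$, and write $N(\eps)=N_\cC(\eps,\Delta)$. As $\eps\to0$:
\begin{enumerate}[$(a)$]
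\item $N(\eps)=o(\eps^{-2})$ if $\lim_{r\to0}\mu_\cC(r)=0$, and $N(\eps)=\Theta(\eps^{-2})$ otherwise.
\item For $0<\nu<1$, we have $N(\eps)=O(\eps^{-\frac{4+3\nu}{2+2\nu}})$ if and only if the members of $\cC$ have $\nu$-H\"older Hessians with a common constant.
\item For $1<\nu\le2$, the same bound holds if and only if they have $(\nu-1)$-H\"older third derivatives with a common constant. In particular, $N(\eps)=O(\eps^{-5/3})$ characterizes uniformly Lipschitz continuous third derivatives.
\item $N(\eps)=\Theta(\eps^{-1})$ if $\cC$ contains only quadratics, and $N(\eps)=\Omega(\eps^{-5/3})$ otherwise.
\end{enumerate}
\end{corollary}

Part $(b)$ is the converse of the result of \cite{MT25}. Since $\mu_{\cR_\phi}=\mu_\phi$, these statements also apply to one function at a time: the regularity of $\phi$ can be read off from the cost of optimizing over $\cR_\phi$.

These results are analogues of the inverse theorems of Bernstein and Zygmund, which deduce smoothness from a rate of approximation \cite[Chapter 7]{DL93}. We know of no earlier result of this type for oracle complexity. For Lipschitz continuous second and third derivatives, the lower bounds of \cite{CDHS21} were sharpened to $\eps^{-7/4}$ and $\eps^{-5/3}$ by Zhou~\cite{Zh26}, and randomized methods are treated in \cite{ZW26a,ZW26b}. Those proofs design a hard function to fit a prescribed class. Here the class is unknown and need not contain any of those functions, so the hard instance has to be assembled from whichever member violates the desired inequality. The upper bound combines known techniques, which are credited below. We prove it in full because \eqref{eq:main} requires it for an arbitrary modulus, without Hessians and without a logarithmic loss.

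\section{Proof of the Theorems}

We first recall a classical consequence of the Cauchy--Schwarz inequality and Plancherel's theorem. If $g(\xi)=\int k(x)e^{-ix\xi}\,dx$ with $k\in L^1(\R)$, we put $\norm g_W\coloneqq\norm k_1$.

\begin{lemma}[Carlson--Beurling inequality {\cite[Chapter 1]{BTW75}}]\label{lem:cb}
If $g\colon\R\to\R$ is locally absolutely continuous and $g,g'\in L^2(\R)$, then $g$ is the Fourier transform of an integrable function and $\norm g_W\lesssim\norm g_2^{1/2}\norm{g'}_2^{1/2}$.
\end{lemma}

The next three lemmas lead to the lower bound in \eqref{eq:main}. Let $A_sw(x)\coloneqq\frac1{2s}\int_{x-s}^{x+s}w$ be the moving average of $w$. For a single width $s$, the following is a strong converse inequality of the kind studied in \cite{DI93}. We need it uniformly over all mixtures of widths.

\begin{lemma}\label{lem:converse}
There is an absolute constant $K$ with the following property. Let $\chi\in C^2(\R)$ have bounded second derivative $w=\chi''$, and let $u$ be a convex combination of the functions $A_sw-w$ with $s\ge1$. Then $\norm{\delta_1^4\chi}_\infty\le K\norm u_\infty$.
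\end{lemma}

\begin{proof}
Write $u=\sum_i\pi_i(A_{s_i}w-w)$ and define
\[
\gamma(t)\coloneqq\frac{t-\sin t}{t^3},\qquad G(\xi)\coloneqq\sum_i\pi_is_i^2\gamma(s_i\xi),\qquad\theta\coloneqq\frac1G,\qquad\beta(\xi)\coloneqq\prn*{\frac{\sin(\xi/2)}{\xi/2}}^4.
\]
Both $u$ and $\delta_1^4\chi$ are convolutions of $w$ with finite measures, whose Fourier transforms are $-\xi^2G(\xi)$ and $-\xi^2\beta(\xi)$, respectively. It therefore suffices to show that $\norm{\beta\theta}_W\lesssim1$.

We have $-t^4\gamma'(t)=t(2+\cos t)-3\sin t$. This is positive for $t>0$, because $t-\frac{3\sin t}{2+\cos t}$ has derivative $\prn[\big]{\frac{1-\cos t}{2+\cos t}}^2$. Considering $t\to0$ and $t\to\infty$, we obtain
\[
\gamma(t)\asymp(1+t)^{-2},\qquad-\gamma'(t)\asymp t(1+t)^{-4}\qquad\forall t>0.
\]
Hence $G$, $-G'$ and $\theta'=-G'/G^2$ are positive on $(0,\infty)$, and each varies by at most an absolute factor on any interval $[a,2a]$ with $a>0$. Since $s_i\ge1$, we also get
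\begin{equation}\label{eq:theta}
\theta(\xi)\lesssim(1+\xi)^2,\qquad\xi\theta'(\xi)\lesssim\theta(\xi)\qquad\forall\xi>0.
\end{equation}
Let $I_j\coloneqq[2^{-j-1},2^{-j}]$ and $v_j\coloneqq\int_{I_j}\theta'$. As $\theta$ is even,
\[
\theta(\xi)=\theta(\max\{\abs\xi,1\})-\sum_{j\ge0}\theta_j(\xi),\qquad\text{where}\quad\theta_j(\xi)\coloneqq\int_{I_j\cap[\abs\xi,\infty)}\theta'.
\]
We have $\norm{\theta_j}_2\lesssim2^{-j/2}v_j$. Since $\theta'\lesssim2^jv_j$ on $I_j$, we also have $\norm{\theta_j'}_2\lesssim2^{j/2}v_j$. Now $\beta$ is the Fourier transform of a probability density, so Lemma~\ref{lem:cb} gives
\[
\sum_{j\ge0}\norm{\beta\theta_j}_W\le\sum_{j\ge0}\norm{\theta_j}_W\lesssim\sum_{j\ge0}v_j\le\theta(1)\lesssim1.
\]
Finally, $\abs\beta+\abs{\beta'}\lesssim(1+\abs\xi)^{-4}$. By \eqref{eq:theta}, the function $\beta(\xi)\theta(\max\{\abs\xi,1\})$ and its derivative are $\lesssim(1+\abs\xi)^{-2}$ in absolute value, and Lemma~\ref{lem:cb} bounds this remaining term.
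\end{proof}

The main difficulty is that a large fourth difference is local information, while a hard instance must be bounded below and have no easily found stationary point anywhere. The next lemma produces a potential with the required global shape. Its constants do not depend on the Lipschitz constant of $\phi'$.

\begin{lemma}\label{lem:well}
There are absolute constants $M\ge1$ and $\tau\in(0,\frac14]$ with the following property. Let $\phi\colon\R\to\R$ have a Lipschitz continuous derivative, and suppose that
\begin{equation}\label{eq:normalized}
\norm{\delta_1^4\phi}_\infty\ge\tfrac12,\qquad\norm{\delta_t^4\phi}_\infty\le t^2\quad\forall t\in[-1,1].
\end{equation}
Then there are $b\in(\tau,2)$ and a finite sum $V(x)=\sum_j\alpha_j\phi(t_j\pm x)+P(x)$, with $\sum_j\abs{\alpha_j}\le M$ and $P$ quadratic, such that
\begin{enumerate}[$(a)$]
\item $V(0)=V'(0)=0$ and $V\ge-M$;
\item $V'\le0$ on $(-\infty,b]$, and $V'\le-1$ on $(-\infty,-2]\cup[b-\tau,b]$.
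\end{enumerate}
\end{lemma}

\begin{proof}
We first smooth $\phi$, then combine translates to obtain quadratic growth, and finally subtract a quadratic to create a well.

\paragraph{(1) Smoothing.}
Let $U$ be the sum of four independent random variables, each uniform on $[-\frac12,\frac12]$. Consider the Steklov mean
\[
\chi_0\coloneqq\tfrac43\mathbb E\,\phi(\cdot+U/2)-\tfrac13\mathbb E\,\phi(\cdot+U)=\phi-\tfrac16\mathbb E\,\delta^4_{U/2}\phi.
\]
Since $\mathbb EU^2=\frac13$, \eqref{eq:normalized} gives $\norm{\chi_0-\phi}_\infty\le\frac1{72}$, and so $\norm{\delta_1^4\chi_0}_\infty\ge\frac12-\frac{16}{72}>\frac14$. Also, $\chi_0^{(4)}=\frac{64}3\delta_{1/2}^4\phi-\frac13\delta_1^4\phi$ is bounded by $6$.

Put $\chi\coloneqq\chi_0-\frac1n\sum_{k=1}^n\chi_0(\cdot+k)$. The sum $\sum_{k=1}^n\delta_1^4\chi_0(\cdot+k)$ telescopes to four translates of $\pm\delta_1^2\chi_0$, which is bounded. We can thus fix $n$ so large that
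\begin{equation}\label{eq:chi}
\norm{\delta_1^4\chi}_\infty\ge\tfrac14,\qquad\norm{\chi^{(4)}}_\infty\le12.
\end{equation}
Both $\chi'$ and $w\coloneqq\chi''$ are bounded, because $\chi_0'$ is Lipschitz continuous.

\paragraph{(2) Quadratic growth by separation.}
For $s\ge1$, let
\[
u_s\coloneqq A_sw-w=\frac{\chi'(\cdot+s)-\chi'(\cdot-s)}{2s}-w.
\]
In the uniform norm, $s\mapsto u_s$ is continuous and converges as $s\to\infty$. Hence the convex hull $\mathcal K$ of $\{u_s\mid s\ge1\}$ is totally bounded. By Lemma~\ref{lem:converse} and \eqref{eq:chi}, each $u\in\mathcal K$ satisfies $\norm u_\infty\ge4c$, where $c\coloneqq1/(16K)$.

Take a finite $c$-net in $\mathcal K$ and, for each of its elements, a point $z_i$ at which that element has absolute value at least $3c$. Then $\max_i\abs{u(z_i)}\ge2c$ for all $u\in\mathcal K$. Separating the convex set $\{(u(z_i))_i\mid u\in\mathcal K\}$ from an open cube, we find numbers $\omega_i$ such that
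\begin{equation}\label{eq:separation}
\sum_i\abs{\omega_i}=1,\qquad\sum_i\omega_iu_s(z_i)\ge2c\quad\forall s\ge1.
\end{equation}
Define
\[
\psi(x)\coloneqq\frac12\sum_i\omega_i\prn[\big]{\chi(z_i+x)+\chi(z_i-x)},\qquad q_0(x)\coloneqq\psi'(x)-\psi''(0)x.
\]
The function $q_0$ is odd, $q_0'(0)=0$, and $q_0(s)=s\sum_i\omega_iu_s(z_i)$ for $s\ge1$. By \eqref{eq:separation}, \eqref{eq:chi} and Taylor's theorem,
\begin{equation}\label{eq:q0}
q_0(x)\ge2cx\quad\forall x\ge1,\qquad\abs{q_0(x)}\le2\abs x^3\quad\forall x\in\R.
\end{equation}
In particular, $c\le1$.

\paragraph{(3) Creating the well.}
Let $\tau\coloneqq\sqrt c/4$ and $\zeta\coloneqq c\tau/4$. By \eqref{eq:q0}, the odd function $q_1(x)\coloneqq q_0(x)-cx$ is at most $-2\zeta$ on $(-\infty,-1]\cup[\tau,2\tau]$.

In the definition of $\psi$, replace $U$ by a uniformly close random variable with finitely many values. This changes $\psi'$ by a uniformly small amount, since $\phi'$ is Lipschitz continuous. Keeping the linear term of $q_1$, we obtain a function $q$ with $\norm{q-q_1}_\infty\le\zeta$. Up to that linear term, $q$ is the derivative of a finite combination of functions $\phi(t_j\pm x)$ whose coefficients have absolute sum at most $\frac{10}3$. It satisfies
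\[
q\le-\zeta\ \text{ on }(-\infty,-1]\cup[\tau,2\tau],\qquad q(-\tau)\ge\zeta,\qquad\abs q\le4\ \text{ on }[-1,1],
\]
and $q(x)\ge cx-5$ for $x\ge-1$. Hence its maximum over $(-\infty,2\tau]$ is attained at some $a\in(-1,\tau)$, with $0<q(a)\le4$. Set
\[
b\coloneqq2\tau-a,\qquad V(x)\coloneqq\frac1\zeta\int_0^x\prn[\big]{q(t+a)-q(a)}\,dt.
\]
Then $(b)$ holds and $V(0)=V'(0)=0$. Moreover, $V\ge0$ on $(-\infty,0]$, and $\zeta V'(x)\ge cx-10$ for $x\ge0$. The lemma follows with $M\coloneqq50/(c\zeta)$.
\end{proof}

We now place copies of $V$ along a chain. Chains with a one-sided potential are due to Carmon et al.~\cite{CDHS21}, and the idea of separating the nonlinear sites by long quadratic blocks is due to Zhou~\cite{Zh26}. The version below uses only the properties listed in Lemma~\ref{lem:well}.

\begin{lemma}\label{lem:chain}
There is an absolute constant $\eta\in(0,\frac14)$ with the following property. Let $m,J\ge1$ be integers. Let $V$ and $b$ be as in Lemma~\ref{lem:well}, or let $V=0$ and $b=J=1$. For $x=(x_0,\dots,x_{mJ})$, put $y_i\coloneqq x_i$ if $m$ divides $i$ and $y_i\coloneqq\sqrt m\,x_i$ otherwise, and define
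\[
Q(x)\coloneqq\frac12(y_0-b)^2+\frac m2\sum_{i=1}^{mJ}(y_i-y_{i-1})^2,\qquad F(x)\coloneqq Q(x)+\sum_{k=0}^JV(x_{km}).
\]
Then:
\begin{enumerate}[$(a)$]
\item $\norm{\nabla^2Q}\le4m^2$ and $F(0)-\inf F\le4MJ$;
\item if $t\ge0$ and $x_i=0$ for all $i\ge t$, then $\partial_iF(x)=0$ for all $i>t$;
\item if $x_{mJ}=0$, then $\norm{\nabla F(x)}>\eta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $(a)$, note that $0\le\inner{\nabla^2Q\,x}{x}\le4m\norm y^2\le4m^2\norm x^2$, that $F(0)\le2$, and that $F\ge-M(J+1)$. Part $(b)$ follows from $V'(0)=0$.

For $(c)$, let $I\coloneqq\lceil8/\tau\rceil$ and $\eta\coloneqq\tau/(2I)$. Suppose that $x_{mJ}=0$ and $\norm{\nabla F(x)}\le\eta/2$. Put $u_{-1}\coloneqq b$, $u_k\coloneqq x_{km}$ for $0\le k\le J$, $u_k\coloneqq0$ for $k>J$, and $v_k\coloneqq u_{k+1}-u_k$. For $0\le k\le J$, differentiate $F$ in the direction whose $y$-coordinates are $\max\{0,1-\abs{i-km}/m\}$. In the $x$-coordinates this direction has norm at most $\sqrt3$, so
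\begin{equation}\label{eq:residual}
\abs{v_{k-1}-v_k+V'(u_k)}\le\eta.
\end{equation}
This also holds trivially for $k>J$. If $V=0$ and $b=J=1$, it gives $\abs{2u_0-1}\le\eta$ and $\abs{u_0}\le\eta$, which is impossible.

Now let $V$ be as in Lemma~\ref{lem:well}. At an index $k\ge0$ where $u_k$ is minimal, we have $v_{k-1}-v_k\le0$, hence $V'(u_k)\ge-\eta$. Therefore $u_k>-2$ for all $k$.

Next, let $k\ge-1$ be the last index with $u_k\ge b$. By \eqref{eq:residual}, $v_j\le v_{j-1}+\eta$ for all $j>k$. If $u_{k+1}<b-\tau$, then $v_k<-\tau$. Otherwise $V'(u_{k+1})\le-1$ and $v_k<0$, so $v_{k+1}\le-1+\eta<-\tau$. In both cases there is $j\ge k$ with $v_j<-\tau$. It follows that $v_{j+i}\le-\tau/2$ for $1\le i\le I$, and thus
\[
u_{j+I+1}\le u_{j+1}-I\tau/2<b-4<-2,
\]
a contradiction.
\end{proof}

The next two lemmas lead to the upper bound. As in \cite{CDHS17}, we treat the objective as nearly convex until the iterates prove otherwise, and then search along a line. The first lemma replaces the use of third derivatives in \cite[Section 4]{CDHS17} by a one-sided bound on fourth differences.

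\begin{lemma}\label{lem:line}
Let $n\ge1$ be an integer and $\kappa\coloneqq n^{-2}$. Let $f$ have a $1$-Lipschitz gradient and satisfy $\delta_h^4f\le\kappa\norm h^2$ whenever $\norm h\le1$. Let $u=v+se$, where $\norm e=1$ and $0<s\le1$. Suppose that $f(u),f(v)\le9\kappa$ and that $f(v+\frac ine)>-\kappa$ for all integers $\abs i\le2n$. Then
\begin{equation}\label{eq:weakconvex}
f(u)\ge f(v)+\inner{\nabla f(v)}{u-v}-\kappa s^2\prn[\big]{100+\ln(1/s)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(t)\coloneqq2+f(v+te)/\kappa$. Between consecutive grid points, $f$ lies at most $\kappa/8$ below its chord, so $\psi\ge0$ on $[-2,2]$. Also, $\psi(0),\psi(s)\le11$, and $\delta_h^4\psi\le h^2$ for $\abs h\le1$.

Let $t$ maximize $\psi$ on $[0,s]$ and let $h\coloneqq\min\{t,s-t\}$. One of the points $t\pm h$ is an endpoint of $[0,s]$, and $\psi(t\pm2h)\ge0$. Hence
\[
6\psi(t)\le4\psi(t-h)+4\psi(t+h)+1\le4\psi(t)+45,
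\]
which shows that $\psi\le45/2$ on $[0,s]$.

For $t\in[0,s]$ and $0<h\le1$, put $D(t,h)\coloneqq\delta_h^2\psi(t)/h^2$. By the above, $D(t,h)\ge-180$ for $h\in[\frac12,1]$. The identity $\delta_{2h}^2=\delta_h^4+4\delta_h^2$ gives $D(t,h)\ge D(t,2h)-\frac14$ for $h\le\frac12$. Therefore $D(t,h)\ge-180-\frac14\log_2(1/h)$ for all $h\in(0,1]$. With $h_j\coloneqq2^{-j}s$, we telescope the difference quotients of $\psi$ at $0$ and get
\[
\frac{\psi(s)-\psi(0)}s-\psi'(0)=\sum_{j\ge1}\frac{h_j}2D(h_j,h_j)\ge-\frac s2\prn*{181+\frac14\log_2\frac1s}.
\]
This implies \eqref{eq:weakconvex}.
\end{proof}

The following procedure uses the linear coupling of \cite{AO17} inside the accumulative regularization of \cite{Al18,LOZ23}.

\begin{lemma}\label{lem:epoch}
There is a deterministic procedure that takes a point $\bar x$, a number $r>0$ and an integer $n\ge1$, always makes $\lesssim n$ queries, and has the following property. Let $f$ have a $1$-Lipschitz gradient. Suppose that $n=1$, or that $\delta_h^4f\le n^{-2}\norm h^2$ whenever $\norm h\le r$. Then some queried point $y$ satisfies
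\[
\norm{\nabla f(y)}\le400\,r/n^2\qquad\text{or}\qquad f(y)\le f(\bar x)-r^2/n^2.
\]
\end{lemma}

\begin{proof}
Replacing $f$ by $(f(\bar x+r\,\cdot)-f(\bar x))/r^2$, we may assume that $\bar x=0$, $f(0)=0$ and $r=1$. Let $\kappa\coloneqq n^{-2}$. If $400\kappa\ge1$, it suffices to query $0$ and $-\nabla f(0)$, because $f(-\nabla f(0))\le-\frac12\norm{\nabla f(0)}^2$. Suppose from now on that $400\kappa<1$.

\paragraph{(1) The procedure.}
Let $\sigma_k\coloneqq400\cdot4^k\kappa$, and let $S$ be the first index with $\sigma_S\ge1$. Start with $p_0\coloneqq0$ and $g_{-1}\coloneqq f$. In stage $k=0,\dots,S$, set
\[
g_k\coloneqq g_{k-1}+\frac{\sigma_k}2\norm{\cdot-p_k}^2,\qquad m\coloneqq\sigma_k^{-1/2},\qquad T\coloneqq\lceil1028\,m\rceil.
\]
Since $\sigma_S<4$, the gradient of $g_k$ is $8$-Lipschitz and $m>\frac12$. Let $B_k$ be the closed ball with center $p_k$ and radius $\sqrt{2\kappa/\sigma_k}$, and let $\Pi_k$ be the projection onto it. From $x_0=z_0=p_k$, compute for $t=0,\dots,T-1$
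\begin{gather*}
y_t\coloneqq\frac{mx_t+z_t}{m+1},\qquad G_t\coloneqq\nabla g_k(y_t),\qquad z_{t+1}\coloneqq\Pi_k\prn*{z_t-\frac m8G_t},\\
x_{t+1}\in\operatorname{argmin}\bigl\{g_k(x)\bigm|x\in\{x_t,\ y_t-G_t/8\}\bigr\},
\end{gather*}
querying $f$ at $y_t$, $y_t-G_t/8$ and $2x_t-y_t$. Then set $p_{k+1}\coloneqq x_T$.

After stage $S$, test \eqref{eq:weakconvex} for the pairs $(u,v)=(x_t,y_t)$ and $(u,v)=(p_{k+2},y_t)$ of each stage $k<S$, ignoring those with $u=v$. This needs no new queries. If some pair fails, query the $4n+1$ grid points of Lemma~\ref{lem:line} for one such pair. The values of $m$ form a geometric sequence starting at $n/20$, so the total number of queries is $\lesssim n$.

In the rest of the proof we assume that $f>-\kappa$ at all queried points, and show that $\norm{\nabla f(p_S)}\le400\kappa$.

\paragraph{(2) Approximate convexity.}
In stage $k$ we have $g_k(x_t)\le g_k(p_k)=g_{k-1}(p_k)\le\dots\le f(0)=0$. For $k<S$, also $g_k(p_{k+2})\le g_{k+1}(p_{k+2})\le0$. Since $g_k\ge f+\frac{\sigma_k}2\norm{\cdot-p_k}^2$, the points $x_t$ and $p_{k+2}$ lie in $B_k$, and $f\le0$ at these points. The points $z_t$ and $y_t$ lie in $B_k$ as well, and $B_k$ has diameter less than $1$. Moreover, $\norm{y_t-x_t}^2\le\sigma_k\norm{z_t-x_t}^2\le8\kappa$, so
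\[
f(y_t)\le2f(x_t)-f(2x_t-y_t)+\norm{y_t-x_t}^2\le9\kappa.
\]
By Lemma~\ref{lem:line}, no tested pair fails. Using $s\ln(1/s)\le as+e^{-a}$ with $a=100\cdot4^k$, we deduce that the pairs of stage $k$ satisfy
\begin{equation}\label{eq:gconvex}
g_k(u)\ge g_k(v)+\inner{\nabla g_k(v)}{u-v}-e_k\norm{u-v},\qquad e_k\coloneqq\kappa\exp(-100\cdot4^k).
\end{equation}

\paragraph{(3) Bounding the gradient.}
Fix $k<S$ and let $u\coloneqq p_{k+2}\in B_k$. We have
\begin{alignat*}{2}
g_k(y_t)-g_k(u)&\le\inner{G_t}{y_t-z_t}+\inner{G_t}{z_t-u}+e_k&\quad&\text{(by \eqref{eq:gconvex})},\\
\inner{G_t}{y_t-z_t}&\le m\prn[\big]{g_k(x_t)-g_k(y_t)}+e_k&&\text{(by \eqref{eq:gconvex})},\\
\inner{G_t}{z_t-u}&\le\frac m{16}\norm{G_t}^2+\frac4m\prn[\big]{\norm{z_t-u}^2-\norm{z_{t+1}-u}^2}&&\text{(by the projection step)},\\
\frac1{16}\norm{G_t}^2&\le g_k(y_t)-g_k(x_{t+1})&&\text{(by the gradient step)},
\end{alignat*}
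where the second line uses $y_t-z_t=m(x_t-y_t)$. We combine these inequalities, average over $t$, and use $g_k(p_{k+1})\le g_k(y_t)$ to get
\begin{equation}\label{eq:stage}
g_k(p_{k+1})-g_k(p_{k+2})\le\frac{g_k(p_k)-g_k(p_{k+1})+4\sigma_k\norm{p_{k+2}-p_k}^2}{1028}+2e_k.
\end{equation}
For $0\le k\le S$, put $d_k\coloneqq\norm{p_{k+1}-p_k}$ and
\[
E_k\coloneqq g_{k-1}(p_k)-g_{k-1}(p_{k+1})=\prn[\big]{g_k(p_k)-g_k(p_{k+1})}+\frac{\sigma_k}2d_k^2.
\]
Both terms on the right are nonnegative. Thus \eqref{eq:stage} gives $E_{k+1}\le(16E_k+4E_{k+1})/1028+2e_k$, and so $E_{k+1}\le E_k/64+3e_k$. Since $E_0=-f(p_1)<\kappa$, induction yields $E_k\le32^{-k}\kappa$, that is, $\sigma_kE_k\le400\cdot8^{-k}\kappa^2$.

The first gradient step of stage $S$ shows that $\norm{\nabla g_S(p_S)}^2\le16E_S\le16\sigma_SE_S\le(80\kappa)^2$. Consequently,
\[
\norm{\nabla f(p_S)}\le80\kappa+\sum_{j<S}\sigma_j\norm{p_S-p_j}\le80\kappa+\frac43\sum_{k<S}\sigma_kd_k\le80\kappa+\frac43\sum_{k<S}\sqrt{2\sigma_kE_k}\le400\kappa.\qedhere
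\]
\end{proof}

We can now prove the complexity formula.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the upper bound, reduce the lower bound to showing that a rescaled chain belongs to $\cC$, and then verify that it does.

\paragraph{(1) The upper bound.}
Let $\eps'\coloneqq\eps/400$. Starting from $\bar x=0$ and $n=1$, repeatedly call the procedure of Lemma~\ref{lem:epoch} with $r=n^2\eps'$, and stop once a queried gradient has norm at most $\eps$. If a call finds $y$ with $f(y)\le f(\bar x)-(n\eps')^2$, declare it a success, move $\bar x$ to $y$, and double $n$. Otherwise declare it a failure and halve $n$. This method depends only on $\eps$.

Let $f\in\cC$ and $n_*\coloneqq\sqrt{r_\cC(\eps)/\eps}$. If $n<n_*$, then $\mu_\cC(n^2\eps')\le\mu_\cC(n^2\eps)\le n^{-2}$. Hence failures occur only at levels $n\ge\max\{2,n_*\}$. The number of failures at level $n$, together with the final call if it is made at that level and $n\ge2$, is at most the number of successes at level $n/2$. The total number of queries is therefore $\lesssim1+\sum n$, where the sum runs over the successes.

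These satisfy $\sum(n\eps')^2\le\Delta$. A level $n<n_*/2$ is never revisited, so such levels contribute at most $2\sqrt\Delta/\eps'$ to $\sum n$. The remaining ones contribute at most $\frac2{n_*}\sum n^2\le2\Delta/(n_*\eps'^2)$. This proves the upper bound in \eqref{eq:main}.

\paragraph{(2) Reduction of the lower bound.}
For $F$ as in Lemma~\ref{lem:chain}, let
\begin{equation}\label{eq:hard}
f(x)\coloneqq\frac{R^2}{8m^2}F(x/R),\qquad R\coloneqq\frac{16m^2\eps}\eta.
\end{equation}
Then $\norm{\nabla f(x)}>\eps$ whenever $x_{mJ}=0$. Also, $f(0)-\inf f\le\Delta$ provided that
\begin{equation}\label{eq:budget}
Jm^2\eps^2\le c_1\Delta,\qquad c_1\coloneqq\frac{\eta^2}{128M}.
\end{equation}
We claim that if \eqref{eq:budget} holds and $f\in\cC$, then $N_\cC(\eps,\Delta)>mJ$.

This is the standard resisting oracle argument \cite{CDHS20}. Run any deterministic method in $\R^{2mJ+2}$. When it makes its query $z_t$, where $t=0,\dots,mJ$, choose a unit vector $a_t$ orthogonal to $z_0,\dots,z_t$ and $a_0,\dots,a_{t-1}$. Let $\tilde f(z)\coloneqq f(\inner{a_0}z,\dots,\inner{a_{mJ}}z)$. By Lemma~\ref{lem:chain}$(b)$, the value and gradient of $\tilde f$ at $z_t$ depend only on $a_0,\dots,a_t$, so the queries can be answered consistently. We have $\tilde f\in\cC$ by (A3) and $\tilde f(0)-\inf\tilde f\le\Delta$. Since $\inner{a_{mJ}}{z_t}=0$, we get $\norm{\nabla\tilde f(z_t)}>\eps$ for all $t\le mJ$, which proves the claim.

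If $V=0$ and $b=J=1$, then $f\in\cC$ by (A1). Taking $m=\lfloor\sqrt{c_1\Delta}/\eps\rfloor$, or using $N_\cC\ge1$ if this integer is zero, we obtain
\begin{equation}\label{eq:quadratic}
N_\cC(\eps,\Delta)\ge\sqrt{c_1\Delta}/\eps.
\end{equation}

\paragraph{(3) A nonconvex chain in $\cC$.}
By \eqref{eq:quadratic}, we may assume that $r\coloneqq2r_\cC(\eps)$ is finite. Then $\mu_\cC(r)>\eps/r$. Restricting a suitable member of $\cC$ to a line, we find a function $\phi_0\in\cC$ of one variable with $\mu\coloneqq\mu_{\phi_0}(r)>\eps/r$. Choose $h\in(0,r]$ with $\norm{\delta_h^4\phi_0}_\infty\ge\mu h^2/2$. The function $\phi\coloneqq\phi_0(h\,\cdot)/(\mu h^2)$ satisfies \eqref{eq:normalized}, and $\phi'$ is $\mu^{-1}$-Lipschitz. Let $V$ and $P$ be given by Lemma~\ref{lem:well}. Since $V'$ takes the value $-\frac12$ twice and $V'-P'$ is $(M/\mu)$-Lipschitz, we have $\abs{P''}\le M/\mu$.

Take $m\coloneqq\lceil\sqrt{Mr/\eps}\,\rceil$, and let $R$ be as in \eqref{eq:hard}. Then $m^2\ge M/\mu$ and $R\ge r\ge h$. As $r\ge\eps/2$, we also have $m\asymp\sqrt{r/\eps}$. Let $k\coloneqq\lfloor R^2/h^2\rfloor\ge R^2/(2h^2)$. Composing the direct sum of $k$ copies of $\phi_0$ with the contraction $x\mapsto\frac hR(x,\dots,x)$ shows that $k\mu h^2\phi(\cdot/R)\in\cC$. By (A1)--(A3), it follows that
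\[
\frac\mu2R^2\phi(\cdot/R)\in\cC,\qquad\text{hence}\quad\frac\mu{4M}R^2V(\cdot/R)\in\cC,\qquad\text{hence}\quad\frac{R^2}{4m^2}V(\cdot/R)\in\cC.
\]
The function $f$ in \eqref{eq:hard} is the average of $\frac{R^2}{4m^2}Q(x/R)$ and $\sum_j\frac{R^2}{4m^2}V(x_{jm}/R)$. The former belongs to $\cC$ by (A1), and the latter by (A3) and (A4). Thus $f\in\cC$ for every $J\ge1$.

Finally, let $J\coloneqq\lfloor c_1\Delta/(m\eps)^2\rfloor$. If $J\ge1$, part (2) gives $N_\cC(\eps,\Delta)>mJ\gtrsim\Delta/(m\eps^2)$. If $J=0$, then $\Delta/(m\eps^2)\lesssim\sqrt\Delta/\eps$, and \eqref{eq:quadratic} gives the same estimate. Since $m\eps^2\asymp\sqrt{\eps^3r_\cC(\eps)}$, the proof is complete.
\end{proof}

It remains to translate bounds on $\mu_f$ into differentiability. In a fixed dimension this is the classical description of H\"older--Zygmund spaces by differences. We include the argument because our constants must not depend on $d$.

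\begin{lemma}\label{lem:regularity}
Let $0<\nu\le2$, and let $f\colon\R^d\to\R$ have a Lipschitz continuous gradient. Up to a factor in $H$ that depends only on $\nu$, the condition that $\mu_f(r)\le Hr^\nu$ for all $r>0$ is equivalent to the following, for all $x$ and $h$:
\[
\begin{cases}
f\in C^2\text{ and }\norm{\nabla^2f(x+h)-\nabla^2f(x)}\le H\norm h^\nu&\text{if }\nu<1,\\
f\in C^2\text{ and }\norm{\delta_h^2\nabla^2f(x)}\le H\norm h&\text{if }\nu=1,\\
f\in C^3\text{ and }\norm{D^3f(x+h)-D^3f(x)}\le H\norm h^{\nu-1}&\text{if }\nu>1.
\end{cases}
\]
\end{lemma}

\begin{proof}
Each displayed condition implies $\norm{\delta_h^2\nabla^2f}\le2H\norm h^\nu$. The bound on $\mu_f$ then follows from
\[
\delta_h^4f(x)=\int_{-1}^1(1-\abs s)\inner{\delta_h^2\nabla^2f(x+sh)\,h}{h}\,ds.
\]

For the converse, let $C$ denote constants that depend on $\nu$ and, for now, on $d$. Let $\rho$ be a smooth even probability density supported in the unit ball. Put $\rho_t\coloneqq t^{-d}\rho(\cdot/t)$, $K_t\coloneqq\frac43\rho_t-\frac13\rho_{2t}$ and $f_t\coloneqq f*K_t$. Then $f-f_t=\frac16\int\delta_{tz}^4f\,\rho(z)\,dz$ is bounded by $Ht^{2+\nu}$. The identity
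\[
f_{2t}-f_t=(f-f_t)*K_{2t}-(f-f_{2t})*K_t
\]
gives $\norm{D^j(f_{2t}-f_t)}_\infty\le CHt^{2+\nu-j}$ for $0\le j\le4$. For $j\ge3$, we have $\norm{D^jf_t}_\infty\to0$ as $t\to\infty$, because $\nabla f$ is Lipschitz continuous. Summing over the dyadic scales below and above $t$, respectively, we find that $f\in C^j$ for $j<2+\nu$ and that
\[
\norm{D^j(f-f_t)}_\infty\le CHt^{2+\nu-j}\quad(j<2+\nu),\qquad\norm{D^jf_t}_\infty\le CHt^{2+\nu-j}\quad(2+\nu<j\le4).
\]
The second estimate also holds for $\nu=2$ and $j=4$, by polarization, since then $\abs{\delta_h^4f_t}\le\frac53H\norm h^4$. Writing $f=(f-f_t)+f_t$ with $t=\norm h$ now proves the required inequality with constant $CH$.

By polarization again, it suffices to evaluate the symmetric forms in these inequalities at $(e,e)$ or $(e,e,e)$ with $\norm e=1$. This involves only the restriction of $f$ to $x+\operatorname{span}\{h,e\}$, which satisfies the same hypothesis. Hence the constants for $d\le2$ suffice for every $d$, up to an absolute factor.
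\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:74} and Corollary~\ref{cor:rates}]
Let $0<\nu\le2$. By Theorem~\ref{thm:main} and the bound $\mu_\cC\le4$,
\[
N_\cC(\eps,\Delta)=O\prn[\big]{\eps^{-\frac{4+3\nu}{2+2\nu}}}\iff r_\cC(\eps)=\Omega\prn[\big]{\eps^{\frac1{1+\nu}}}\iff\sup_{r>0}\frac{\mu_\cC(r)}{r^\nu}<\infty.
\]
Together with Lemma~\ref{lem:regularity}, this proves $(b)$, $(c)$ and $(i)\iff(iii)$. Let $\Gamma(x)$ be the vector on the left of \eqref{eq:four}. The implications $(iii)\implies(ii)\implies(i)$ follow, respectively, from
\[
\Gamma(x)=\int_1^2\delta_h^2\nabla^2f(x+sh)\,h\,ds,\qquad\delta_h^4f(x)=\int_{-2}^{-1}\inner{\Gamma(x+sh)}h\,ds.
\]

For $(a)$, let $\mu_0\coloneqq\lim_{r\to0}\mu_\cC(r)$. If $\mu_0=0$, then $r_\cC(\eps)/\eps\to\infty$. Otherwise, $\eps/4\le r_\cC(\eps)\le\eps/\mu_0$. In both cases \eqref{eq:main} gives the claim.

For $(d)$, if $\cC$ contains only quadratics, then $r_\cC=\infty$. If $f\in\cC$ is not quadratic, then Lemma~\ref{lem:regularity} with $\nu=\frac12$ and $H=0$ shows that $\delta_h^4f\not\equiv0$ for some $h$. Since $\norm{\delta_h^4f}_\infty\le k^4\norm{\delta_{h/k}^4f}_\infty$ for all integers $k\ge1$, we get $\mu_\cC(r)=\Omega(r^2)$ as $r\to0$. Hence $r_\cC(\eps)=O(\eps^{1/3})$, and \eqref{eq:main} applies once more.
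\end{proof}

\section{Final remarks}

Lemmas~\ref{lem:line} and~\ref{lem:epoch} hold in any real Hilbert space and use only an upper bound on $\delta_h^4f$. The lower bound, in contrast, depends on the signs allowed in (A1) and (A2). Convex functions with $1$-Lipschitz gradients are closed under convex combinations, (A3) and (A4), and need not be twice differentiable, yet their complexity is $O(\eps^{-1}\log\eps^{-1})$ \cite{CDHS21}.

Our lower bound covers deterministic methods only. The usual passage to randomized methods needs functions that are locally independent of the unexplored coordinates, and a class such as $\cR_{\cos}$ consists of analytic functions. We do not know whether \eqref{eq:main} remains valid for randomized methods. It would also be interesting to determine which smoothness is forced by the rate $O(\eps^{-3/2})$ of second-order methods.

{\small
\begin{thebibliography}{99}

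\bibitem{Al18}
Z.~Allen-Zhu.
How to make the gradients small stochastically: Even faster convex and nonconvex SGD.
In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem{AO17}
Z.~Allen-Zhu and L.~Orecchia.
Linear coupling: An ultimate unification of gradient and mirror descent.
In \emph{8th Innovations in Theoretical Computer Science Conference}, 2017.

\bibitem{BDLLM25}
R.~I. Bo\c{t}, M.~N. Dao, T.~Liu, B.~F. Louren\c{c}o, and N.~Marumo.
On the equivalence of a Hessian-free inequality and Lipschitz continuous Hessian.
arXiv:2504.17193, 2025.

\bibitem{BTW75}
P.~Brenner, V.~Thom\'ee, and L.~B. Wahlbin.
\emph{Besov Spaces and Applications to Difference Methods for Initial Value Problems}.
Lecture Notes in Mathematics 434. Springer, 1975.

\bibitem{CDHS17}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions.
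In \emph{34th International Conference on Machine Learning}, 2017.

\bibitem{CDHS20}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
\emph{Math. Program.}, 184:71--120, 2020.

\bibitem{CDHS21}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points II: First-order methods.
\emph{Math. Program.}, 185:315--355, 2021.

\bibitem{DL93}
R.~A. DeVore and G.~G. Lorentz.
\emph{Constructive Approximation}.
Springer, 1993.

\bibitem{DI93}
Z.~Ditzian and K.~G. Ivanov.
Strong converse inequalities.
\emph{J. Anal. Math.}, 61:61--111, 1993.

\bibitem{Ha16}
G.~H. Hardy.
Weierstrass's non-differentiable function.
\emph{Trans. Amer. Math. Soc.}, 17:301--325, 1916.

\bibitem{LOZ23}
G.~Lan, Y.~Ouyang, and Z.~Zhang.
Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization.
arXiv:2310.12139, 2023.

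\bibitem{LL23}
H.~Li and Z.~Lin.
Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity.
\emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{MT24}
N.~Marumo and A.~Takeda.
Parameter-free accelerated gradient descent for nonconvex minimization.
\emph{SIAM J. Optim.}, 34:2093--2120, 2024.

\bibitem{MT25}
N.~Marumo and A.~Takeda.
Universal heavy-ball method for nonconvex optimization under H\"older continuous Hessians.
\emph{Math. Program.}, 2025. arXiv:2303.01073.

\bibitem{XJC26}
S.~Xiong, S.~Jerad, and C.~Cartis.
A parameter-free first-order algorithm for non-convex optimization with $\tilde O(\epsilon^{-5/3})$ global rate.
arXiv:2605.02127, 2026.

\bibitem{ZW26a}
H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin.
Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization.
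arXiv:2610.00245, 2026.

\bibitem{ZW26b}
H.~Zhang, W.~Wu, F.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin.
Matching randomized first-order bounds for higher-order smooth nonconvex optimization.
arXiv:2610.17074, 2026.

\bibitem{Zh26}
D.~Zhou.
Sharp first-order lower bounds for higher-order smooth nonconvex optimization.
arXiv:2606.05438, 2026.

\bibitem{Zy45}
A.~Zygmund.
Smooth functions.
\emph{Duke Math. J.}, 12:47--76, 1945.

\end{thebibliography}
}
\end{document}
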